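\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\inprod}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lo}{\mathrm{lo}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

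\title{A Quantum Analogue of Sparse Logistic Regression Learns Local Hamiltonians with Optimal Temperature Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse logistic regression learns every pairwise graphical model at a cost of $e^{O(\lambda)}$, where the width $\lambda$ measures interaction strength in units of temperature. Exponential growth is necessary. We study the same problem when the interactions do not commute, that is, learning a local Hamiltonian on $n$ qubits from copies of its Gibbs state. We show that every Hamiltonian of bounded degree can be learned to accuracy $\eps$ from $e^{O(\lambda)}\poly(n)/\eps^2$ copies, in comparable time and without knowledge of the interaction graph. Polynomial-time learning is therefore possible exactly when $\lambda=O(\ln n)$, as in the classical case. On lattices, $e^{O(\lambda)}\tilde O(\eps^{-2})\ln n$ copies suffice, which is optimal up to the constant in the exponent and logarithms of $1/\eps$. The earlier bounds were $\poly(n)(1/\eps)^{O(\lambda^2)}$ on known graphs and $e^{\poly(\lambda)}\tilde O(\eps^{-2})\ln n$ on lattices. With no bound on the degree, we learn the couplings of any pairwise Hamiltonian in time $\poly(n)(2\lambda/\eps)^{O(\lambda)}$. The algorithm is a projected stochastic iteration under $\ell_1$ constraints. Its analysis rests on a measurable statistic that, like the negative gradient of the logistic loss, points toward the true parameters from every guess.
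\end{abstract}

\section{Introduction}

A graphical model describes a large system in equilibrium through local interactions, and the \emph{structure learning} problem asks for these interactions given independent samples. \citet{WSD19} showed that norm-constrained logistic regression solves this problem for all discrete pairwise models. Their only assumption is a bound $\lambda$ on the \emph{width}, the total weight of the interactions at one variable. The cost is polynomial in $e^{\lambda}$, in the inverse accuracy and in the number of variables. Phase transitions and long-range correlations play no role.

In this paper we ask whether the same holds when the interactions do not commute. The model is now the Gibbs state $\rho\propto e^{-H}$ of a local Hamiltonian $H$, and a sample is a copy of $\rho$. Ising models are the diagonal case. The classical proofs use two properties: the conditional law of a variable is a logistic function of its neighbors, and flipping a variable changes probabilities by a factor of at most $e^{2\lambda}$. Both can fail for quantum states. The known quantum algorithms pay for this with a much worse dependence on $\lambda$, which is proportional to the inverse temperature.

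We show that for bounded degree this loss is unnecessary: the cost is $e^{\Theta(\lambda)}$, in both copies and time. The same algorithm learns Hamiltonians of unbounded degree in polynomial time at every fixed width.

\subsection*{Related Work}

For classical models, \citet{Bre15} gave an efficient algorithm at all temperatures, with doubly exponential dependence on the width. \citet{VMLC16}, \citet{KM17} and \citet{WSD19} reduced this to $e^{O(\lambda)}$, which is necessary by \citet{SW12}.

For quantum models, \citet{AAKS21} proved that polynomially many copies suffice on lattices, without an efficient algorithm. \citet{HKT22} gave an optimal algorithm at high temperature, and a lower bound of $e^{\Omega(\lambda)}\eps^{-2}\ln n$. \citet{BLMT24} gave a polynomial-time algorithm at every fixed temperature, in which the exponent of $1/\eps$ is exponential in $\lambda$. \citet{Nar24} lowered this exponent to $O(\lambda^2)$. The closest work to ours is by \citet{CAN25}. They construct a local test that accepts only guesses close to $H$, and search exhaustively for a guess that passes. On lattices this is nearly optimal in $n$ and $\eps$, at a cost of $e^{\poly(\lambda)}$. On general bounded-degree graphs they also use $O(\ln n)$ copies, with worse dependence on the other parameters. All these quantum results assume a known list of terms in which each qubit appears a bounded number of times. Table~\ref{tab} lists the best bounds known to us.

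\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{3.3cm}|p{5.0cm}|p{4.0cm}|c|}
\hline
Paper & Assumptions besides width $\le\lambda$ & Copies ($N$) & Efficient\\ \hline
\citet{WSD19} & Classical Ising model & $e^{O(\lambda)}\eps^{-4}\ln n$ & yes\\ \hline
\citet{AAKS21} & Lattice & $e^{\poly(\lambda)}\eps^{-2}\poly(n)$ & no\\ \hline
\citet{BLMT24} & Bounded degree, known terms & $(1/\eps)^{2^{O(\lambda)}}\poly(n)$ & yes\\ \hline
\citet{Nar24} & Bounded degree, known terms & $(1/\eps)^{O(\lambda^2)}\poly(n)$ & yes\\ \hline
\citet{CAN25} & Lattice & $e^{\poly(\lambda)}\tilde O(\eps^{-2})\ln n$ & yes\\ \hline
Theorem~\ref{thm:width} & None (highest-order terms) & $(2\lambda/\eps)^{O(\lambda)}\poly(n)$ & yes\\ \hline
Theorem~\ref{thm:degree} & Bounded degree & $e^{O(\lambda)}\eps^{-2}\poly(n)$ & yes\\ \hline
Theorem~\ref{thm:lattice} & Lattice & $e^{O(\lambda)}\tilde O(\eps^{-2})\ln n$ & yes\\ \hline
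\citet{HKT22} & Lower bound & $e^{\Omega(\lambda)}\eps^{-2}\ln n$ & \\ \hline
\end{tabular}
\caption{Learning the coefficients to accuracy $\eps$ when $\lambda\ge1$. ``Efficient'' means time polynomial in $n$ at fixed $\lambda$ and $\eps$.}
\label{tab}
\end{table}

Several of our tools come from this literature. The filtered operators below are the operator Fourier transforms of \citet{CKBG23}. From \citet{CAN25} we take the idea of measuring the error of a guess $G$ by a state-weighted norm of $[H-G,A]$, and of halving the error in stages. Removing the state from such a norm by truncating large energy transfers goes back to \citet{AKL16} and \citet{AAKS21}. Our positivity lemma is related to the entropy production inequality of \citet{Spo78} for the sampler of \citet{CKG23}; \citet{BCV25} write that entropy production as an integral of squared commutators. \citet{Art24} uses related free-energy inequalities as convex constraints on $H$. The update itself resembles contrastive divergence \citep{Hin02}.

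\subsection*{Our Contributions}

\begin{itemize}
\item We determine the temperature dependence of learning bounded-degree Hamiltonians, up to the constant in the exponent (Theorem~\ref{thm:degree}). To our knowledge, a bound of $e^{O(\lambda)}\poly(n/\eps)$ was not known even with unlimited computation.
\item On lattices we obtain this dependence together with logarithmic dependence on $n$ and nearly optimal dependence on $\eps$ (Theorem~\ref{thm:lattice}).
\item We learn the couplings of every pairwise Hamiltonian under the width assumption alone, which allows all-to-all interactions (Theorem~\ref{thm:width}).
\item Two estimates make this possible. Lemma~\ref{lem:positive} replaces exhaustive search by a descent method whose cost has no exponential factor. Lemma~\ref{lem:unbiased} replaces classical unbiasedness, with an exponent linear in $\lambda$.
\end{itemize}

The algorithm needs a quantum computer, since it simulates the evolution generated by its current guess. It measures one copy at a time and never uses evolution under $H$.

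\medskip
{\bf Notation.}
We write $\norm{X}$ for the operator norm, $\inprod{X,Y}=\tr(X^\dagger Y)$, and $\norm{X}_2=\inprod{X,X}^{1/2}$. The Kubo--Martin--Schwinger norm of a state $\rho$ is
\[
\norm{X}_\rho=\norm{\rho^{1/4}X\rho^{1/4}}_2 .
\]
It satisfies $\norm{X^\dagger}_\rho=\norm{X}_\rho\le\norm{X}$. We write $\ad_G X=[G,X]$. A Pauli string $P$ has \emph{weight} $|P|$, the number of qubits on which it is not the identity, and $P\ni j$ means that $j$ is one of them. The set of strings of weight between $1$ and $k$ is $\cP$. The locality $k$, and the lattice dimension $D$ where it appears, are fixed, and $O(\cdot)$ may depend on them. Throughout, $\lambda\ge1$ and $\eps,\delta\in(0,1/3]$.

\section{Main results}

We begin with arbitrary Hamiltonians of bounded width. We then refine the algorithm for bounded degree and for lattices.

\subsection{Learning Hamiltonians of bounded width}

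\begin{definition}
A $k$-local Hamiltonian on $n$ qubits is $H=\sum_{P\in\cP}h_PP$ with real coefficients. Its Gibbs state is $\rho=e^{-H}/\tr e^{-H}$. Its width is
\[
\lambda(H)=\max_j\lambda_j(H),\qquad \lambda_j(H)=\sum_{P\ni j}|h_P| .
\]
Its degree is $\max_j|\{P\ni j:h_P\ne0\}|$. We also write $\lambda(h)$ for $\lambda(H)$.
\end{definition}

The inverse temperature is absorbed into $H$. In the other common convention, the state is proportional to $e^{-\beta H}$ with $|h_P|\le1$. A Hamiltonian of degree $d$ then has width at most $\beta d$, and accuracy $\eps$ there means accuracy $\beta\eps$ here.

We now define the statistic. Let $G$ be a guess for $H$ and let $A$ be a single-qubit Pauli operator. Put $A(t)=e^{itG}Ae^{-itG}$ and
\begin{equation}
B_\omega(t)=\E_{\tau\sim N(0,1)}\big[e^{-i\omega\tau}A(t+\tau)\big],\qquad B_\omega=B_\omega(0). \label{eq:filter}
\end{equation}
The operator $B_\omega$ is the part of $A$ that raises the energy of $G$ by about $\omega$. Let $w(t)=\sech(\pi t)$, which is a probability density. For $\omega\ge0$ and $P\in\cP$, define
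\begin{equation}
F_P(G;A,\omega)=\re\int_\R w(t)\tr\Big(\rho\Big(e^{-\omega}[P,B_\omega(t)]^\dagger B_{\omega-\frac12}(t)-B_{\omega+\frac12}(t)[P,B_\omega(t)]^\dagger\Big)\Big)dt. \label{eq:F}
\end{equation}
This compares the weights of upward and downward transitions in $\rho$ with the ratio that $G$ predicts. It can be estimated from one copy (see Appendix~\ref{app:measure}).

\begin{fact}\label{fact:measure}
For $\xi\in(0,1]$, there is a measurement on one copy of $\rho$ whose outcome lies in $[-4,4]$ and has mean within $\xi$ of $F_P(G;A,\omega)$. It acts on the copy only through a controlled $P$ and two controlled unitaries $A(s)$ with $|s|\le\ln(200/\xi)$. Each of the latter is needed to accuracy $\xi/32$.
\end{fact}

If $G$ is a known combination of $M$ local Pauli strings and has width at most $\lambda$, this takes $\poly(M,\lambda,\ln(2/\xi))$ gates \citep{BCCKS15}.

Algorithm~\ref{alg:basic} learns the coefficients in a set $\cT\subseteq\cP$. For $g\in\R^{\cT}$, let
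\[
G(g)=\sum_{P\in\cT}g_PP+\sum_{P\in\cP\setminus\cT}h_PP .
\]
Until Section~\ref{sec:lattice} we take $\cT=\cP$, so the algorithm knows $G(g)$.

\begin{algorithm}[t]
\caption{Projected stochastic iteration}\label{alg:basic}
\DontPrintSemicolon
\KwIn{a set $\cT$ of $M$ strings; a set $\cA$ of single-qubit Pauli operators; a polytope $\cK\subseteq\{g\in\R^\cT:\lambda(g)\le\lambda\}$ of $\ell_1$ diameter at most $\Delta$; $\gamma\in(0,1)$; $\delta$.}
\KwOut{$\bar g\in\cK$.}
$\Omega\leftarrow8k\lambda\ln(96k\lambda/\gamma)$, \ $\kappa\leftarrow\gamma^4/(1024\,\Omega^5|\cA|)$, \ $\xi\leftarrow\min(1,\kappa\Delta/2)$\;
$T\leftarrow\lceil400M^2\ln(e/\delta)/(\kappa\Delta)^2\rceil$, \ $\alpha\leftarrow\Delta/(4M\sqrt T)$, \ $g^1\leftarrow$ any point of $\cK$\;
\For{$s\leftarrow1$ \KwTo $T$}{
Draw $P\in\cT$, $A\in\cA$ and $\omega\in[0,\Omega]$ uniformly and independently.\;
Measure $F_P(G(g^s);A,\omega)$ on a fresh copy by Fact~\ref{fact:measure}, with outcome $Y$.\;
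Let $f^s\in\R^\cT$ have entry $MY$ at $P$ and zeros elsewhere.\;
$g^{s+1}\leftarrow$ the Euclidean projection of $g^s+\alpha f^s$ onto $\cK$\;
}
$\bar g\leftarrow\frac1T\sum_{s=1}^Tg^s$
\end{algorithm}

For the polytopes we use, the projection is a convex quadratic program of polynomial size. The analysis allows any point of $\cK$ within distance $\Delta/(2T)$ of the exact projection.

\begin{theorem}\label{thm:width}
Let $H$ be an unknown $k$-local Hamiltonian with $\lambda(H)\le\lambda$. With suitable inputs, Algorithm~\ref{alg:basic} uses $N=n^{O(1)}(2\lambda/\eps)^{O(\lambda)}\ln(1/\delta)$ copies of $\rho$ and time $N\poly(n,\ln N)$. With probability at least $1-\delta$, its output satisfies
\[
|\bar g_P-h_P|\le\eps\qquad\text{for all $P$ of weight $k$.}
\]
\end{theorem}

For $k=2$ these are the edge weights, which are also the quantities that \citet{WSD19} estimate. Join two qubits if some term of $H$ acts on both. Taking $\eps=\eta/3$ and thresholding at $\eta/2$ gives the following.

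\begin{corollary}
Let $k=2$, and suppose that every edge carries a coefficient of absolute value at least $\eta\in(0,1]$. Then $n^{O(1)}(2\lambda/\eta)^{O(\lambda)}\ln(1/\delta)$ copies, and time polynomial in that number, suffice to recover the interaction graph with probability at least $1-\delta$.
\end{corollary}

{\bf Remark (relation to logistic regression).}
Suppose that $H$, $G$ and $P$ are diagonal and $A=X_j$. Let $x'$ be $x$ with bit $j$ flipped. Then \eqref{eq:F} has the form
\[
\E_{x\sim\rho}\big[(P(x')-P(x))\,\phi(G(x')-G(x))\big]
\]
for a positive function $\phi$ with $\phi(-\nu)=e^\nu\phi(\nu)$. The negative gradient of the logistic loss at node $j$ has the same form, with $\phi(\nu)=1/(1+e^\nu)$. In the quantum case we do not need $F$ to be a gradient.

\subsection{Learning Hamiltonians of bounded degree}

Theorem~\ref{thm:width} pays $e^{O(\lambda)}$ for each constant factor by which it reduces the error, and these payments multiply. When $H$ is sparse, we can shrink the polytope after each reduction, so that the payments add. This is Algorithm~\ref{alg:sparse}. It uses the constants
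\begin{equation}
b=32d,\qquad \mu=\tfrac14\,b^{-k}(12b^k)^{-2k\lambda}. \label{eq:mu}
\end{equation}

\begin{algorithm}[t]
\caption{Learning a Hamiltonian of degree at most $d$}\label{alg:sparse}
\DontPrintSemicolon
\KwIn{$\lambda$, $d$, $\eps$, $\delta$.}
\KwOut{$\hat h\in\R^\cP$.}
$\hat h\leftarrow0$\;
\For{$a\leftarrow\lceil\log_2(\lambda b^k/\eps)\rceil$ {\bf down to} $1$}{
$m\leftarrow2^a\eps$, \ $e_r\leftarrow mb^{-r}$ for $1\le r\le k$\;
$c_P\leftarrow\operatorname{sign}(\hat h_P)\max(|\hat h_P|-e_{|P|},0)$ for all $P$\;
$\cK\leftarrow\{g:\lambda(g)\le\lambda,\ \sum_{P\ni j,|P|=r}|g_P-c_P|\le2de_r\text{ for all }j,r\}$; stop if $\cK=\emptyset$\;
$\hat h\leftarrow$ output of Algorithm~\ref{alg:basic} with $\cT=\cP$, $\cA=\{X_j,Z_j:j\le n\}$, $\cK$, $\Delta=nm$, $\gamma=\mu/n$ and failure probability $2^{-a}\delta$\;
}
\end{algorithm}

\begin{theorem}\label{thm:degree}
Let $H$ be an unknown $k$-local Hamiltonian of width at most $\lambda$ and degree at most $d$. Algorithm~\ref{alg:sparse} uses
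\[
N=n^{O(1)}(2d)^{O(\lambda)}\,\frac{\ln(1/\delta)}{\eps^2}
\]
copies of $\rho$ and time $N\poly(n,\ln N)$. With probability at least $1-\delta$, its output satisfies $|\hat h_P-h_P|\le\eps$ for all $P\in\cP$.
\end{theorem}

The exponent of $n$ depends only on $k$. Taking $d=|\cP|$ shows that all coefficients of an arbitrary $k$-local Hamiltonian can be learned from $n^{O(\lambda)}\eps^{-2}\ln(1/\delta)$ copies.

\medskip
{\bf Remark (lower bound).}
The lower bound of \citet{HKT22} already holds for disjoint classical edges. Take $H=\sum_jh_jZ_{2j-1}Z_{2j}$, where one unknown $h_j$ equals $\lambda-3\eps$ and the others equal $\lambda$. Each such model has relative entropy $O(\eps^2e^{-2\lambda})$ from the model with all $h_j=\lambda$. By Fano's inequality, finding the exceptional edge takes $\Omega(e^{2\lambda}\eps^{-2}\ln n)$ copies. Together with Theorem~\ref{thm:degree}, this gives the exact range of temperatures.

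\begin{corollary}
Fix $d$ and $k\ge2$, and let $\eps\ge1/\poly(n)$. The Hamiltonians of degree at most $d$ and width at most $\lambda$ can be learned to accuracy $\eps$ in time $\poly(n)$ if and only if $\lambda=O(\ln n)$.
\end{corollary}

\subsection{Learning lattice Hamiltonians from $O(\ln n)$ copies}\label{sec:lattice}

In a \emph{lattice Hamiltonian}, the qubits are known distinct points of $\mathbb Z^D$, and every term has support of $\ell_\infty$ diameter at most $k$. The operator $A(s)$ is then determined, up to a small error, by the terms near $A$. We can therefore run Algorithm~\ref{alg:basic} on a box around each qubit, and disjoint boxes can share copies.

\begin{theorem}\label{thm:lattice}
Let $H$ be an unknown $k$-local lattice Hamiltonian of width at most $\lambda$. With probability at least $1-\delta$, all its coefficients can be learned to accuracy $\eps$ from
\[
N=e^{O(\lambda)}\,\frac{\ln^{O(1)}(1/\eps)}{\eps^2}\,\ln\frac n\delta
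\]
copies of $\rho$, in time $nN\poly(\ln N)$.
\end{theorem}

\section{Analysis}

\subsection{Proof outline}

Write $V=H-G=\sum_Pv_PP$ for the error of a guess, and let
\[
\Gamma(G;A,\omega)=\sum_Pv_PF_P(G;A,\omega).
\]
The proof has three steps, parallel to those of \citet{WSD19}.

\begin{enumerate}
\item A regret bound shows that the average of $\Gamma$ along the iteration is small. Here $\Gamma$ plays the role of the excess logistic loss.
\item The quantity $\Gamma$ is nonnegative and controls $\norm{[V,A]}_\rho$ (Lemmas~\ref{lem:positive} and~\ref{lem:predict}). This norm plays the role of the prediction error. It is convex in $G$, so the averaged iterate inherits the bound.
\item A small value of $\norm{[V,A]}_\rho$ forces the coefficients of $V$ near $A$ to be small (Lemmas~\ref{lem:unbiased} and~\ref{lem:coeff}). This is the only step that is exponential in $\lambda$.
\end{enumerate}

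\subsection{Supporting lemmas}

The first lemma is the main one. It assumes neither locality nor closeness of $G$ to $H$.

\begin{lemma}\label{lem:positive}
For all $H\neq G$, all $A$ and all $\omega\ge0$,
\[
\Gamma(G;A,\omega)\ \ge\ \frac{\norm{[V,B_\omega]}_\rho^4}{32(4+\omega)\norm{V}^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:predict}
Suppose that $\lambda(H)\le\lambda$ and $(h_P)_{P\in\cT}\in\cK$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:basic} satisfies
\[
\norm{[H-G(\bar g),A]}_\rho\le\gamma\Delta\qquad\text{for all }A\in\cA.
\]
The number of copies is $T\le1+\poly(M,|\cA|,\lambda,1/\gamma)\,\Delta^{-2}\ln(e/\delta)$.
\end{lemma}

The width enters through a standard bound on short imaginary-time evolution (see, e.g., \citealp{AKL16}).

\begin{lemma}\label{lem:imag}
Let $G$ be $k$-local and let $Q$ be a Pauli string of weight at most $k$. If $y$ is real and $4k\lambda(G)|y|\le1$, then $\norm{e^{yG}Qe^{-yG}}\le2$.
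\end{lemma}

For a classical model, a function that is small on average stays small after a few bits are flipped. The next lemma gives the quantum version, with an additive error $\theta$ that we are free to choose.

\begin{lemma}\label{lem:unbiased}
Suppose that $\lambda(H)\le\lambda$. For every operator $O$, all Pauli strings $Q,Q'$ of weight at most $k$, and every $\theta\in(0,1]$,
\[
|\tr(\rho\,Q'OQ)|\le3\theta\norm{O}+(2/\theta)^{2k\lambda}\norm{O}_\rho .
\]
\end{lemma}

Write $P'\succ P$ if $P'\ne P$ and $P'$ agrees with $P$ on the support of $P$.

\begin{lemma}\label{lem:coeff}
Suppose that $\lambda(H)\le\lambda$. Let $V$ be $k$-local, with $\norm{[V,A]}_\rho\le\zeta$ for $A\in\{X_j,Z_j\}$. Then for every $P\ni j$ in $\cP$ and every $\theta\in(0,1]$,
\[
|v_P|\le3\theta\lambda_j(V)+\tfrac12(2/\theta)^{2k\lambda}\zeta+\sum_{P'\succ P}|v_{P'}| .
\]
\end{lemma}

A value of $\theta$ that depends only on $d$ and $k$ is enough to halve the error.

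\begin{lemma}\label{lem:halve}
Suppose that $\lambda(H)\le\lambda$. Let $b,\mu$ be as in \eqref{eq:mu} and $e_r=mb^{-r}$. Suppose that $\sum_{P\ni j,|P|=r}|v_P|\le4de_r$ for all $r$, and $\norm{[V,A]}_\rho\le\mu m$ for $A\in\{X_j,Z_j\}$. Then $|v_P|\le e_{|P|}/2$ for all $P\ni j$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:positive}--\ref{app:coeff}.

\subsection{Proof sketches}

The full proofs are in Appendices~\ref{app:thm12} and~\ref{app:thm3}.

{\bf Proof sketch of Theorem~\ref{thm:width}.}
Run Algorithm~\ref{alg:basic} over all Hamiltonians of width at most $\lambda$. For strings of weight $k$, the last sum in Lemma~\ref{lem:coeff} is empty. Choose $\theta$ of order $\eps/\lambda$, and use Lemma~\ref{lem:predict} to make $\zeta$ small enough.

{\bf Proof sketch of Theorem~\ref{thm:degree}.}
By sparsity, an $\ell_\infty$ error bound places $h$ in a small $\ell_1$ ball at each qubit. Lemmas~\ref{lem:predict} and~\ref{lem:halve} then halve the $\ell_\infty$ error. The relative accuracy $\gamma$ is the same in every stage, so a stage at scale $m$ costs $n^{O(1)}(2d)^{O(\lambda)}/m^2$ copies.

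{\bf Proof sketch of Theorem~\ref{thm:lattice}.}
Perform each stage separately at each qubit, with $\cT$ the terms in a box of radius $O(\lambda(\lambda+\ln(1/\eps)))$. The unknown terms outside the box change the measurement by less than Fact~\ref{fact:measure} tolerates.

\section{Conclusion}

For Hamiltonians of bounded degree, noncommutativity does not change the $e^{\Theta(\lambda)}$ cost of learning, and a projected iteration attains it. For unbounded degree, a bound on the width is enough for polynomial time.

In two respects our bounds fall short of the classical ones. Away from lattices we use $\poly(n)$ copies, and we do not know whether $\ln n$ can be combined with $e^{O(\lambda)}$ there. For unbounded degree, the exponent of $1/\eps$ in Theorem~\ref{thm:width} grows with $\lambda$. That loss arises only in Lemma~\ref{lem:coeff}, so removing it requires a better inequality for Gibbs states and no new algorithm.

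\appendix

\section{Proof of Fact~\ref{fact:measure} and Lemma~\ref{lem:imag}}\label{app:measure}

\begin{proof}[Proof of Fact~\ref{fact:measure}]
Draw $t\sim w$ and $\tau,\tau'\sim N(0,1)$ independently. Define the unitaries
\[
U=e^{-i\omega\tau}A(t+\tau),\qquad U_\pm=e^{-i(\omega\pm1/2)\tau'}A(t+\tau').
\]
By \eqref{eq:filter} and \eqref{eq:F},
\[
F_P=\E\,\re\tr\Big(\rho\big(e^{-\omega}U^\dagger PU_--e^{-\omega}PU^\dagger U_--U_+U^\dagger P+U_+PU^\dagger\big)\Big).
\]
For a unitary $W$, the Hadamard test uses one controlled $W$ and returns a sign with mean $\re\tr(\rho W)$. Choose one of the four terms uniformly, run the test, and multiply the sign by four times the coefficient of that term. The result lies in $[-4,4]$ and has mean $F_P$.

If $|t|+|\tau|+|\tau'|>\ln(200/\xi)$, output $0$ instead. Since $\E e^{|t|+|\tau|+|\tau'|}\le21$, this changes the mean by at most $4\cdot21\xi/200<\xi/2$. An error of $\xi/32$ in each of the two controlled unitaries changes the mean of the sign by at most $\xi/8$, and hence the mean of the output by at most $\xi/2$.
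\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imag}]
The map $\ad_G$ sends a Pauli string of weight $q$ to a combination of strings of weight at most $q+k$, with coefficients of total absolute value at most $2q\lambda(G)$. Hence $\norm{\ad_G^rQ}\le(2k\lambda(G))^r\,r!$. Summing the exponential series gives $\norm{e^{y\ad_G}Q}\le\sum_r2^{-r}=2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:positive}}\label{app:positive}

The map $\ad_G$ is self-adjoint for $\inprod{\cdot,\cdot}$, and \eqref{eq:filter} says that $B_\omega=e^{-(\ad_G-\omega)^2/2}A$. For real $\omega$ and $y$ we therefore have
\begin{equation}
\norm{B_\omega}\le1,\qquad B_{-\omega}=B_\omega^\dagger,\qquad \int_\R B_\omega\,d\omega=\sqrt{2\pi}\,A,\qquad e^{y\ad_G}B_\omega=e^{y\omega+y^2/2}B_{\omega+y}. \label{eq:props}
\end{equation}
The first two properties follow from \eqref{eq:filter}. The last two can be checked on each eigenspace of $\ad_G$.

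\begin{proof}[Proof of Lemma~\ref{lem:positive}]
For complex $z$, define
\[
a(z)=e^{zG}B_\omega e^{-zG},\qquad
\Psi(z)=\rho^{1/4+z}a(z)\rho^{1/4-z},\qquad
\Phi(z)=\rho^{1/4+z}[V,a(z)]\rho^{1/4-z}.
\]
Each is a finite sum of terms $e^{\nu z}C$ with $\nu$ real and $C$ a matrix, so each is entire and bounded on vertical strips. Since $\ln\rho=-H+\text{const}$, we have $\Psi'=-\Phi$.

\emph{Step 1: $\Gamma$ is a quadratic form in $\Phi$.}
Let $t$ be real and $u=[V,a(it)]=[V,B_\omega(t)]$. Then $\Phi(it)^\dagger=\rho^{1/4+it}u^\dagger\rho^{1/4-it}$. By cyclicity of the trace,
\[
\inprod{\Phi(it),\Psi(it-\tfrac12)}=\tr\big(\rho\,u^\dagger a(it-\tfrac12)\big),\qquad
\inprod{\Phi(it),\Psi(it+\tfrac12)}=\tr\big(\rho\,a(it+\tfrac12)u^\dagger\big).
\]
By \eqref{eq:props}, $a(it\pm\frac12)=e^{\pm\omega/2+1/8}B_{\omega\pm1/2}(t)$. The $v_P$ are real, so \eqref{eq:F} gives
\begin{align}
e^{\omega/2+1/8}\,\Gamma
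&=\re\int_\R w(t)\inprod{\Phi(it),\Psi(it-\tfrac12)-\Psi(it+\tfrac12)}\,dt\nonumber\\
&=2\re\int_{-1/4}^{1/4}\int_\R w(t)\inprod{\Phi(it),\Phi(it+2y)}\,dt\,dy. \label{eq:quad}
\end{align}

\emph{Step 2: the form is positive.}
Fix $|y|\le1/4$. The inner product is conjugate-linear in its first argument, so
\[
s\longmapsto w(s)\inprod{\Phi(i\bar s),\Phi(is+2y)}
\]
is holomorphic for $|\operatorname{Im}s|<1/2$. It decays exponentially in $|\re s|$. We may therefore move the contour to $s=t+iy$, where both arguments of $\Phi$ equal $y+it$:
\[
\int_\R w(t)\inprod{\Phi(it),\Phi(it+2y)}\,dt=\int_\R w(t+iy)\norm{\Phi(y+it)}_2^2\,dt .
\]
Moreover,
\[
\re w(t+iy)=\frac{\cosh(\pi t)\cos(\pi y)}{\cosh^2(\pi t)-\sin^2(\pi y)}\ge\frac{w(t)}{\sqrt2}.
\]
Put $\Lambda(z)=e^{-\omega z}\Phi(z)$ and $J(y)=\int_\R w(t)\norm{\Lambda(y+it)}_2^2\,dt$. Then \eqref{eq:quad} yields
\begin{equation}
\Gamma\ge\sqrt2\,e^{-1/8}\int_{-1/4}^{1/4}e^{-2\omega(1/4-y)}J(y)\,dy. \label{eq:J}
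\end{equation}

\emph{Step 3: from the edge of the strip to its center.}
For large $\omega$ the weight in \eqref{eq:J} is concentrated near $y=1/4$, while the quantity we want is $\norm{\Lambda(0)}_2=\norm{[V,B_\omega]}_\rho$.

Let $z=y+it$ with $|y|\le1/4$. H\"older's inequality for Schatten norms and $\tr\rho=1$ give $\norm{\Phi(z)}_2\le\norm{[V,a(z)]}$. By \eqref{eq:props}, $\norm{a(z)}\le e^{y\omega+1/32}$. Hence, on this strip,
\[
\norm{\Lambda(z)}_2\le K:=2e^{1/32}\norm{V}.
\]
Fix $y\in[1/8,1/4]$ and let $p_y(t)=\frac1{2y}\sech\frac{\pi t}{2y}$. This is a probability density with $p_y\le4w$ and $\int p_y(t)e^{i\nu t}dt=\sech(\nu y)$. Thus the Poisson formula
\[
\chi(0)=\frac12\int_\R p_y(t)\big(\chi(y+it)+\chi(-y+it)\big)dt
\]
holds for $\chi(z)=e^{\nu z}$ with $\nu$ real. By linearity it holds for $\chi(z)=\inprod{\Lambda(-\bar z),\Lambda(z)}$. This function has $\chi(0)=\norm{\Lambda(0)}_2^2$ and $|\chi(\pm y+it)|\le K\norm{\Lambda(y+it)}_2$. By the Cauchy--Schwarz inequality,
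\[
\norm{\Lambda(0)}_2^4\le K^2\int_\R p_y(t)\norm{\Lambda(y+it)}_2^2\,dt\le4K^2J(y).
\]
Finally,
\[
\int_{1/8}^{1/4}e^{-2\omega(1/4-y)}dy=\frac{1-e^{-\omega/4}}{2\omega}\ge\frac1{8+2\omega}.
\]
Substituting these bounds into \eqref{eq:J} gives
\[
\Gamma\ge\frac{\sqrt2\,e^{-3/16}\,\norm{[V,B_\omega]}_\rho^4}{32(4+\omega)\norm{V}^2},
\]
and $\sqrt2\,e^{-3/16}>1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:predict}}

\begin{proof}
Write $v^s=(h_P)_{P\in\cT}-g^s$, $G_s=G(g^s)$ and $V_s=H-G_s$. Then $\norm{V_s}\le\norm{v^s}_1\le\Delta$ and $\lambda(G_s)\le2\lambda$. Below, $\E_{A}$ and $\E_\omega$ denote uniform averages over $\cA$ and $[0,\Omega]$.

\emph{Step 1: the average of $\Gamma$ is small.}
Projection onto $\cK$ does not increase the distance to the true coefficients. An error of $\Delta/(2T)$ in the projection adds at most $\Delta^2/T$ to the squared distance. Therefore
\[
\norm{v^{s+1}}_2^2\le\norm{v^s}_2^2-2\alpha\inprod{f^s,v^s}+16\alpha^2M^2+\Delta^2/T .
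\]
Summing over $s$ gives $\frac1T\sum_s\inprod{f^s,v^s}\le6M\Delta/\sqrt T$.

Each $\inprod{f^s,v^s}$ lies in $[-4M\Delta,4M\Delta]$. By Fact~\ref{fact:measure}, its mean given the past is at least $\E_{A,\omega}\Gamma(G_s;A,\omega)-\xi\Delta$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\frac1T\sum_s\E_{A,\omega}\Gamma(G_s;A,\omega)\le\xi\Delta+\frac{M\Delta}{\sqrt T}\Big(6+4\sqrt{2\ln(1/\delta)}\Big)\le\xi\Delta+9M\Delta\sqrt{\frac{\ln(e/\delta)}T}\le\kappa\Delta^2 .
\]
Every $\Gamma$ is nonnegative, by Lemma~\ref{lem:positive} or because $V_s=0$. So for each $A\in\cA$,
\begin{equation}
\frac1T\sum_s\E_\omega\Gamma(G_s;A,\omega)\le|\cA|\kappa\Delta^2. \label{eq:avg}
\end{equation}

\emph{Step 2: reassembling $A$ from its frequencies.}
Fix $A$ and $s$, and define $B_\omega$ using $G_s$. By \eqref{eq:props},
\[
\norm{[V_s,A]}_\rho\le\frac1{\sqrt{2\pi}}\int_\R\norm{[V_s,B_\omega]}_\rho\,d\omega\le\int_0^\infty\norm{[V_s,B_\omega]}_\rho\,d\omega .
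\]
Let $y=1/(8k\lambda)$. Again by \eqref{eq:props}, $B_\omega=e^{-y\omega+y^2/2}e^{y\ad_{G_s}}B_{\omega-y}$. The operator $e^{y\ad_{G_s}}B_{\omega-y}$ is an average of unitary conjugates of $e^{y\ad_{G_s}}A$, multiplied by phases. Lemma~\ref{lem:imag} thus gives $\norm{B_\omega}\le3e^{-y\omega}$. The range $\omega>\Omega$ therefore contributes at most $48k\lambda\Delta e^{-y\Omega}=\gamma\Delta/2$.

On $[0,\Omega]$ we apply Lemma~\ref{lem:positive}, using $4+\Omega\le2\Omega$ and Jensen's inequality:
\[
\norm{[V_s,A]}_\rho\le\Omega\Big(64\,\Omega\Delta^2\,\E_\omega\Gamma(G_s;A,\omega)\Big)^{1/4}+\frac{\gamma\Delta}2 .
\]
Since $H-G(\bar g)=\frac1T\sum_sV_s$, the triangle inequality, Jensen's inequality and \eqref{eq:avg} give
\[
\norm{[H-G(\bar g),A]}_\rho\le\Omega\Delta\,(64\,\Omega|\cA|\kappa)^{1/4}+\frac{\gamma\Delta}2=\gamma\Delta .
\]
The bound on $T$ follows from its definition.
\end{proof}

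\section{Proof of Lemmas~\ref{lem:unbiased}, \ref{lem:coeff} and~\ref{lem:halve}}\label{app:coeff}

We use the following observation. Suppose that $\phi(x)=\int\check\phi(t)e^{itx}dt$ with $\check\phi$ integrable. Since $e^{it\ad_H}$ preserves the operator norm,
\begin{equation}
\norm{\phi(y\ad_H-c)X}\le\norm{\check\phi}_{L^1}\norm{X}\qquad\text{for all real }y,c. \label{eq:mult}
\end{equation}
For $\phi(x)=e^{-|x|}$, the function $\check\phi$ is the Cauchy density, so $\norm{\check\phi}_{L^1}=1$. For absolutely continuous $\phi$, the Cauchy--Schwarz inequality with weight $1+t^2$ and Plancherel's theorem give
\begin{equation}
\norm{\check\phi}_{L^1}^2\le\tfrac12\big(\norm{\phi}_{L^2}^2+\norm{\phi'}_{L^2}^2\big). \label{eq:sob}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Let $p=k\lambda\ge1$ and $S=\ad_H/(4p)-\ln(2/\theta)$. Using the functional calculus of $S$, define
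\[
Q_\lo=\max(1-e^{2S},0)\,Q .
\]

First, $Q_\lo$ is close to $Q$. Since $\min(1,e^{2x})=e^{-|x|}e^x$,
\[
Q-Q_\lo=\frac\theta2\,e^{-|S|}\big(e^{\ad_H/(4p)}Q\big).
\]
By \eqref{eq:mult} and Lemma~\ref{lem:imag}, $\norm{Q-Q_\lo}\le\theta$.

Second, $Q_\lo$ can be moved past $\rho^{1/4}$. We have
\[
Y:=\rho^{-1/4}Q_\lo\rho^{1/4}=e^{\ad_H/4}Q_\lo=(2/\theta)^p\,\phi(S)Q,
\]
where $\phi(x)=e^{px}-e^{(p+2)x}$ for $x\le0$ and $\phi(x)=0$ otherwise. Here $\norm{\phi}_{L^2}^2\le1/(2p)$ and $\norm{\phi'}_{L^2}^2=1/(p+1)$. By \eqref{eq:mult} and \eqref{eq:sob}, $\norm{Y}\le(2/\theta)^p$.

Define $Q'_\lo$ and $Y'$ in the same way. Since $Q_\lo\rho^{1/2}=\rho^{1/4}Y\rho^{1/4}$ and $\norm{\rho^{1/2}}_2=1$,
\[
\big|\tr\big(\rho\,(Q'_\lo)^\dagger OQ_\lo\big)\big|=\big|\tr\big(\rho^{1/4}O\rho^{1/4}\cdot Y\rho^{1/2}(Y')^\dagger\big)\big|\le(2/\theta)^{2p}\norm{O}_\rho .
\]
Replacing $(Q'_\lo)^\dagger$ and $Q_\lo$ by $Q'$ and $Q$ changes the trace by at most $(2\theta+\theta^2)\norm{O}\le3\theta\norm{O}$.
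\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Choose $A\in\{X_j,Z_j\}$ that anticommutes with $P$, and let $O=[V,A]$. Then $O=2\sum v_{P'}P'A$, where the sum is over the $P'$ that anticommute with $A$. In particular $\norm{O}\le2\lambda_j(V)$.

Let $Q$ be a uniformly random Pauli string on the support $I$ of $P$, with the identity allowed on each qubit. Averaging over conjugation by $Q$ removes every Pauli string that acts nontrivially on $I$. So $\E_Q[Q\,APP'A\,Q]$ vanishes unless $P'$ agrees with $P$ on $I$. In that case it equals $PP'$, and $P'$ anticommutes with $A$. Hence
\[
\E_Q[(QAP)\,O\,Q]=2v_P\cdot\mathrm{Id}+2\sum_{P'\succ P}v_{P'}PP' .
\]
Up to a phase, $QAP$ is a Pauli string supported in $I$. Take the expectation of both sides in $\rho$, bound the left side by Lemma~\ref{lem:unbiased}, and divide by $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
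We have $\lambda_j(V)\le8de_1=m/4$. Apply Lemma~\ref{lem:coeff} with $\theta=b^{-k}/6$ and $\zeta=\mu m$. Its first term is at most $e_k/8$, and by \eqref{eq:mu} its second term equals $e_k/8$. If $|P|=r$, every $P'\succ P$ contains $j$ and has weight greater than $r$. The third term is therefore at most $8de_r/b=e_r/4$. The total is at most $e_r/2$.
\end{proof}

\section{Proof of Theorems~\ref{thm:width} and~\ref{thm:degree}}\label{app:thm12}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Run Algorithm~\ref{alg:basic} with $\cT=\cP$, $\cA=\{X_j,Z_j:j\le n\}$, $\cK=\{g:\lambda(g)\le\lambda\}$ and
\[
\Delta=2n\lambda,\qquad\gamma=\frac\eps\Delta\Big(\frac\eps{24\lambda}\Big)^{2k\lambda}.
\]
Let $V=H-G(\bar g)$, so that $\lambda(V)\le2\lambda$. On the event of Lemma~\ref{lem:predict}, apply Lemma~\ref{lem:coeff} with $\zeta=\gamma\Delta$ and $\theta=\eps/(12\lambda)$. If $|P|=k$, no $P'\in\cP$ satisfies $P'\succ P$. Hence $|v_P|\le\eps/2+\eps/2$.

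Since $|\cP|\le(4n)^k$, Lemma~\ref{lem:predict} gives the stated number of copies. Each iteration consists of one measurement and one projection, and takes time $\poly(n,\ln N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
We show by induction that at the start of stage $a$,
\begin{equation}
|\hat h_P-h_P|\le e_{|P|}=2^a\eps\,b^{-|P|}\qquad\text{for all }P. \label{eq:inv}
\end{equation}
In the first stage this holds because $\hat h=0$ and $e_k\ge\lambda$.

Assume \eqref{eq:inv}. If $h_P=0$ then $c_P=0$, and in all cases $|c_P-h_P|\le2e_{|P|}$. Since $H$ has degree at most $d$, it follows that $h\in\cK$. The difference $v$ of any two points of $\cK$ satisfies
\[
\sum_{P\ni j,\,|P|=r}|v_P|\le4de_r\qquad\text{for all }j,r.
\]
In particular, $\cK$ has $\ell_1$ diameter at most $nm$. By Lemma~\ref{lem:predict}, with probability at least $1-2^{-a}\delta$, the new error $V$ satisfies $\norm{[V,A]}_\rho\le\gamma\Delta=\mu m$ for all $A\in\cA$. Lemma~\ref{lem:halve} then gives \eqref{eq:inv} with $a-1$ in place of $a$.

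After the last stage all errors are at most $\eps$, and the total failure probability is at most $\delta$. Since $1/\mu=(2d)^{O(\lambda)}$, stage $a$ uses at most
\[
1+n^{O(1)}(2d)^{O(\lambda)}\,\frac{a+\ln(e/\delta)}{4^a\eps^2}
\]
copies. Summing over the $O(\ln(\lambda d/\eps))$ stages gives the stated $N$. The time is bounded as in Theorem~\ref{thm:width}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lattice}}\label{app:thm3}

We use the Lieb--Robinson bound in the following standard form \citep{LR72,HHKL18}.

\begin{fact}\label{fact:LR}
There is a constant $C=C(D,k)$ with the following property. Let $G$ be a lattice Hamiltonian of width at most $2\lambda$, and let $A$ be a Pauli operator on qubit $j$. Let $G'$ be the sum of the terms of $G$ supported within distance $\ell$ of $j$. Then for all real $s$,
\[
\norm{e^{isG}Ae^{-isG}-e^{isG'}Ae^{-isG'}}\le Ce^{C\lambda|s|-\ell/C}.
\]
\end{fact}

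\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Call a string in $\cP$ \emph{admissible} if its support has diameter at most $k$. Each qubit lies in at most $d=O(1)$ admissible strings. Define $b$ and $\mu$ by \eqref{eq:mu}, so that $1/\mu=e^{O(\lambda)}$. Let
\[
\ell=\big\lceil C_1\lambda(\lambda+\ln(1/\eps))\big\rceil,
\]
where $C_1\ge k$ is a large constant. Let $\cT_j$ be the set of admissible strings supported within distance $\ell$ of $j$, and let $M_j=|\cT_j|\le d(2\ell+1)^D$.

\emph{The stages.}
We use the stages and the values $m$, $e_r$ of Algorithm~\ref{alg:sparse}, and maintain \eqref{eq:inv} for admissible strings. In stage $a$, for each qubit $j$, run Algorithm~\ref{alg:basic} with $\cT=\cT_j$, $\cA=\{X_j,Z_j\}$, $\Delta=M_jm$, $\gamma=\mu/M_j$, failure probability $2^{-a}\delta/n$, and
\[
\cK=\{g\in\R^{\cT_j}:\lambda(g)\le\lambda,\ |g_P-\hat h_P|\le e_{|P|}\text{ for all }P\in\cT_j\}.
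\]
By \eqref{eq:inv}, $\cK$ contains the true coefficients. Its $\ell_1$ diameter is at most $\Delta$, and the error of any point of $\cK$ satisfies $\sum_{P\ni j,|P|=r}|v_P|\le2de_r$. By Lemmas~\ref{lem:predict} and~\ref{lem:halve}, the run at $j$ estimates every admissible $P\ni j$ to accuracy $e_{|P|}/2$. After all runs, we take the new $\hat h_P$ from the run at the first qubit of $P$. This restores \eqref{eq:inv}. The total failure probability is at most $\delta$.

\emph{Implementing the measurements.}
The Hamiltonian $G(g)$ contains unknown terms outside $\cT_j$. We simulate $G'=\sum_{P\in\cT_j}g_PP$ in its place. Since $\Delta\ge\eps$, the tolerance in Algorithm~\ref{alg:basic} satisfies
\[
\ln(200/\xi)=O(\lambda+\ln(1/\eps)+\ln\ell),
\]
with a constant that does not depend on $C_1$. For large $C_1$, the bound in Fact~\ref{fact:LR} is therefore at most $\xi/64$ whenever $|s|\le\ln(200/\xi)$. Allowing another $\xi/64$ for the simulation meets the accuracy required by Fact~\ref{fact:measure}. The run at $j$ now touches only qubits within distance $\ell$ of $j$.

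\emph{Sharing copies.}
Group the qubits by their coordinates modulo $2\ell+1$. The runs within one group touch disjoint sets of qubits, so their $s$-th iterations can use the same copy. Given the past, each outcome has the same marginal law as it would on a separate copy. Lemma~\ref{lem:predict} and the union bound need nothing more.

There are at most $(2\ell+1)^D$ groups, so stage $a$ uses at most
\[
\ell^{O(1)}e^{O(\lambda)}\Big(1+\frac{a+\ln(en/\delta)}{4^a\eps^2}\Big)
\]
copies. Summing over $a$ gives the stated $N$. Each copy serves at most $n$ iterations, and each iteration takes time $\poly(\ell,\ln N)=\poly(\ln N)$.
\end{proof}

\end{document}
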